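# Exact consistency conditions for EM-based information criteria with missing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The criteria $IC_Q$ and $IC_{cd}$ penalize the $Q$-function of the EM algorithm. We study them for independent, identically distributed records and finitely many smooth, possibly misspecified models. We show that the published conditions $C_n/n\to0$ and $C_n/\log\log n\to\infty$ on the penalty factor do not imply consistency. For penalties that are $o(n)$ and bounded away from zero, and outside one boundary case, we replace them by necessary and sufficient conditions. These consist of a separation condition, a growth condition for weak consistency and, under monotonicity and rate assumptions, a series test for strong consistency. When a fixed positive fraction of the data is missing, separation holds and an explicit entropy coefficient is nonzero, the critical penalty is an explicit multiple of $\sqrt{n\log\log n}$. We also construct a criterion from values of $Q$ alone that needs no separation condition and obeys the same series test as the observed likelihood.

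**Keywords:** Consistency; EM algorithm; Information criteria; Law of the iterated logarithm; Missing data.

**Mathematics Subject Classification:** 62F12; 60F15.

## 1. Introduction

Suppose that one of several parametric families must be chosen for data of unknown distribution. The criteria of Akaike (1973), Schwarz (1978) and Hannan and Quinn (1979) add to minus twice the log-likelihood a penalty $C_n$ per parameter. Nishii (1988) proved, allowing misspecification, that the choice is strongly consistent if

$$C_n/n\to0\qquad\text{and}\qquad C_n/\log\log n\to\infty. \tag{1}$$

With incomplete data, the observed likelihood may be hard to evaluate while the $Q$-function of the EM algorithm (Dempster et al., 1977) is available. This led to $AIC_{cd}$ (Cavanaugh and Shumway, 1998) and $IC_Q$ (Ibrahim et al., 2008). El Matouat et al. (2016) embedded $AIC_{cd}$ in a class $IC_{cd}$. Their Theorem 2 and the comment following it assert that (1) makes both classes strongly consistent if the observed fraction of the sample stays away from zero.

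Other work calls for caution. Ibrahim et al. (2008) warned that $IC_Q$ can select poorly, and proposed an approximation of the entropy term that separates $Q$ from the likelihood. Shimodaira and Maeda (2018) found a bias in $AIC_{cd}$, and Baudry (2015) showed that such an entropy term changes the target of selection in clustering. Garcia et al. (2010) obtained consistency in probability by taking the E step at the full-model estimate, and Jiang et al. (2015) by including the model in the EM iterations. The closest precedent for our negative results is due to Balov (2013). For the node-average likelihood of a discrete Bayesian network with data missing completely at random, he showed that weak consistency in general needs penalties larger than $\sqrt n$. Penalties larger than $\sqrt{n\log\log n}$ also appear as sufficient conditions for non-nested comparisons in Sin and White (1996). We know of no necessary and sufficient conditions for $IC_Q$ or $IC_{cd}$.

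This paper gives such conditions for smooth models and i.i.d. records. They show that the theorem of El Matouat et al. (2016) is false as stated. Its proof treats the entropy term, which is finite for each sample, as bounded in $n$, whereas it is a sum over the missing values. Our Theorem 2 replaces that theorem. It covers a fixed missing fraction, sublinear amounts of missing data, and the transition between the two. Theorem 3 then recovers the intended conclusion, under a weaker condition than (1), for a corrected criterion that still uses only $Q$.

Section 2 gives the assumptions and the almost sure expansions. Section 3 contains the consistency results, and Section 4 works out two examples.

## 2. Maximum likelihood estimation with missing data

Let $Y_1,Y_2,\dots$ be i.i.d. observed records of unknown law. Let $\ell(\theta,y)$ be the log-density of a record, for $\theta$ in a convex set $\Theta\subset\mathbb R^d$. Put

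$$L_n(\theta)=\sum_{i=1}^n\ell(\theta,Y_i),\qquad e(\theta)=\mathbb E\,\ell(\theta,Y).$$

The candidate models are $\Theta_k=\Theta\cap E_k$, $k=1,\dots,K$. Here the $E_k$ are distinct linear subspaces of dimensions $d_k$, and $E_K=\mathbb R^d$. This includes nested sequences and subset selection.

### 2.1 The EM algorithm

We treat two designs together.

* **Design P.** Each $Y_i$ is the observed part of a unit, including its missingness pattern, and $f(z|y,\theta)$ is the conditional density of the missing part. Set $\rho_n=1$.
* **Design W.** The $n$ units $Y_i$ are complete, and a deterministic number $m_n$ of further units are wholly lost. Here $f(z|y,\theta)=f(z,\theta)$ is the density of one unit. Set $\rho_n=m_n/n$.

Design W is the i.i.d. scheme of El Matouat et al. (2016), with $n=n_{obs}$ and $m_n=n_{mis}$. Their condition on the observed fraction says that $\rho_n$ is bounded.

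With $H(\theta;\theta',y)=\int f(z|y,\theta')\log f(z|y,\theta)\,dz$, the E step computes

$$Q_n(\theta;\theta')=L_n(\theta)+\rho_n\sum_{i=1}^nH(\theta;\theta',Y_i). \tag{2}$$

Write $h(\theta,y)=H(\theta;\theta,y)$ and $\bar h(\theta)=\mathbb E\,h(\theta,Y)$. By Jensen's inequality, $H(\cdot\,;\theta',y)$ is maximal at $\theta'$. Hence, at interior points where $H$ is smooth, $J(\theta,y)=-\nabla_1^2H(\theta;\theta,y)$ is nonnegative definite. The subscript 1 denotes differentiation in the first argument.

### 2.2 Asymptotic results

**Assumption A1.** For each $k$, $e$ has a unique maximizer $\theta_k$ over $\Theta_k$, and $\theta_k$ is interior to $\Theta$. A maximizer $\hat\theta_k$ of $L_n$ over $\Theta_k$ exists for large $n$, and $\hat\theta_k\to\theta_k$ almost surely (a.s.).

Put $\theta_0=\theta_K$. We call model $k$ *adequate* if $\theta_0\in E_k$, in which case $\theta_k=\theta_0$.

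**Assumption A2.** One adequate model $q$, the quasi true model, is contained in all adequate models.

**Assumption A3.** $H$ is finite. On a ball around each $\theta_k$, $\ell$ is $C^4$ in $\theta$ and $H$ is $C^3$ in $(\theta,\theta')$. There, these functions and their derivatives up to these orders are bounded by a function $M(y)$ with $\mathbb EM(Y)^{2+\delta}<\infty$ for some $\delta>0$.

**Assumption A4.** Each $-\nabla^2e(\theta_k)$ is positive definite on $E_k$, and $V=\operatorname{Cov}\nabla\ell(\theta_0,Y)$ is positive definite.

Assumption A3 asks for more smoothness and slightly higher moments than El Matouat et al. (2016), who impose no smoothness on $H$.

Let $\mathcal O$ be the set of adequate models other than $q$, and $\mathcal U$ the set of inadequate models. Put

$$W=-\nabla^2e(\theta_0),\qquad J=\mathbb EJ(\theta_0,Y),\qquad b=\nabla\bar h(\theta_0),\qquad \tau_n=\rho_n\sqrt n .$$

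For adequate $k$, let $W_k^-=\Pi(\Pi^TW\Pi)^{-1}\Pi^T$, where the columns of $\Pi$ form a basis of $E_k$. Then $W_k^-$ has kernel $E_k^\perp$, and $W_k^-Wx=x$ for $x\in E_k$. Define

$$P_k=W_k^--W_q^-,\qquad \sigma_k^2=b^TP_kVP_kb .$$

The matrix $W^{1/2}P_kW^{1/2}$ is an orthogonal projection of rank $d_k-d_q$. The *entropy coefficient* $\sigma_k$ vanishes if and only if $P_kb=0$.

For that case we need the orthogonalized entropy

$$\tilde h=h+v^T\nabla\ell,\qquad v=W_q^-b,\qquad N=\mathbb E\nabla^2\tilde h(\theta_0,Y).$$

Let $(\xi_n,\zeta_n)$ be $n^{-1/2}$ times the centered sum of the vectors $(\nabla\ell,\nabla\tilde h)(\theta_0,Y_i)$, $i\le n$. Let $\Sigma$ be the covariance matrix of one such vector. Set

$$\Phi_k(\xi,\zeta)=2\zeta^TP_k\xi+\xi^T(W_k^-NW_k^--W_q^-NW_q^-)\xi .$$

Finally, write $\hat Q_k=Q_n(\hat\theta_k;\hat\theta_k)$ and $\epsilon_n=(\log\log n/n)^{1/2}$, and for $k\in\mathcal U$ put

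$$D_k(\rho)=e(\theta_0)-e(\theta_k)+\rho\{\bar h(\theta_0)-\bar h(\theta_k)\}.$$

**Theorem 1.** *Under Assumptions A1–A4, the following hold a.s. In (b)–(d), $\rho_n$ is assumed bounded.*

*(a) For adequate $k$, $\hat\theta_k-\theta_0=n^{-1/2}W_k^-\xi_n+O(\epsilon_n^2)=O(\epsilon_n)$, and*
$$2\{L_n(\hat\theta_k)-L_n(\hat\theta_q)\}=\xi_n^TP_k\xi_n+O(n^{-1/3}).$$

*(b) For $k\in\mathcal O$,*
$$2(\hat Q_k-\hat Q_q)=\xi_n^TP_k\xi_n+2\tau_nb^TP_k\xi_n+O\big((1+\tau_n)n^{-1/3}\big).$$

*(c) For $k\in\mathcal O$ with $\sigma_k=0$,*
$$2(\hat Q_k-\hat Q_q)=\xi_n^TP_k\xi_n+\rho_n\Phi_k(\xi_n,\zeta_n)+O(n^{-1/3}).$$

*(d) For $k\in\mathcal U$, $(\hat Q_q-\hat Q_k)/n=D_k(\rho_n)+o(1)$.*

**Proof.** By the law of the iterated logarithm (LIL), the sample mean at $\theta_0$ of each derivative in A3 is within $O(\epsilon_n)$ of its expectation. The sample mean of $M$ is bounded.

Let $k$ be adequate and put $\delta_k=\hat\theta_k-\theta_0\in E_k$. For large $n$ we have $W_k^-\nabla L_n(\hat\theta_k)=0$. Expanding this equation gives

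$$\delta_k=n^{-1/2}W_k^-\xi_n+O(\epsilon_n|\delta_k|+|\delta_k|^2).$$

Since $\delta_k\to0$, the first statement of (a) follows.

Let $\phi$ be $\ell$, $h$ or $\tilde h$. Let $\mu_\phi$ and $N_\phi$ be the expected gradient and Hessian of $\phi$ at $\theta_0$. Let $\zeta_{n}^\phi$ be $n^{-1/2}$ times the centered sum of its gradients there. Taylor's formula gives

$$\sum_{i\le n}\{\phi(\hat\theta_k,Y_i)-\phi(\theta_0,Y_i)\}=n\mu_\phi^T\delta_k+(\zeta_n^\phi)^TW_k^-\xi_n+\tfrac12\xi_n^TW_k^-N_\phi W_k^-\xi_n+O(n\epsilon_n^3), \tag{3}$$

and $n\epsilon_n^3=O(n^{-1/3})$.

For $\phi=\ell$ we have $\mu_\phi=0$, $\zeta_n^\phi=\xi_n$ and $N_\phi=-W$. This completes (a).

For $\phi=h$, the right side of (3) is $\sqrt n\,b^TW_k^-\xi_n+O(\log\log n)$. Multiplying by $\rho_n$ and using (2) gives (b).

Now suppose $P_kb=0$. Since $v\in E_q\subset E_k$, the likelihood equations give $\sum_ih(\hat\theta_j,Y_i)=\sum_i\tilde h(\hat\theta_j,Y_i)$ for $j=q,k$. Moreover, $\mu_{\tilde h}=b-Wv$ satisfies $W_k^-\mu_{\tilde h}=P_kb=0$, so it is orthogonal to $\delta_k$ and $\delta_q$. Subtracting (3) for $q$ from (3) for $k$, with $\phi=\tilde h$, gives (c).

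Part (d) follows from A1, the Lipschitz bounds in A3 and the strong law of large numbers. □

## 3. Model selection from incomplete data

### 3.1 The information criteria

Both classes of criteria have the form

$$IC(k)=-2\hat Q_k+C_nc_n(k).$$

For $IC_Q$, $c_n(k)=d_k$. For $IC_{cd}$, $c_n(k)=\operatorname{tr}(I_{oc}I_o^{-1})$, where $I_o=-\nabla^2L_n(\hat\theta_k)$ and $I_{oc}=-\nabla_1^2Q_n(\hat\theta_k;\hat\theta_k)$ are restricted to $E_k$. The choice $C_n=\log n$ gives $BIC_Q$ and $BIC_{cd}$.

Let $\hat k_n$ be a minimizer. The criterion is *weakly consistent* if $\mathbb P(\hat k_n=q)\to1$. It is *strongly consistent* if a.s. $\hat k_n=q$ for all large $n$.

**Assumption A5.** $\rho_n\to\rho\in[0,\infty)$. The sequence $C_n$ is deterministic, $\liminf C_n>0$ and $C_n/n\to0$.

By (2), $I_{oc}-I_o$ is the restriction of $\rho_n\sum_iJ(\hat\theta_k,Y_i)$. Hence $c_n(k)=O(1)$ a.s. for every $k$. For adequate $k$, the LIL and Theorem 1(a) show that the $IC_{cd}$ count is $d_k+\rho_n\operatorname{tr}(JW_k^-)+O(\epsilon_n)$. Thus, for $k\in\mathcal O$,

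$$c_n(k)-c_n(q)=\Delta_k+O(\epsilon_n+|\rho_n-\rho|)\quad\text{a.s.}, \tag{4}$$

where $\Delta_k=d_k-d_q$ for $IC_Q$ and $\Delta_k=d_k-d_q+\rho\operatorname{tr}(JP_k)$ for $IC_{cd}$. In both cases $\Delta_k\ge1$.

### 3.2 Consistency conditions

For $k\in\mathcal O$ and $u\in\mathbb R^{2d}$, put $(\xi,\zeta)=\Sigma^{1/2}u$ and

$$F_{n,k}(u)=\begin{cases}\xi^TP_k\xi+2\tau_nb^TP_k\xi,&\sigma_k>0,\\ \xi^TP_k\xi+\rho\,\Phi_k(\xi,\zeta),&\sigma_k=0.\end{cases}$$

Thus $F_{n,k}(u)=u^TA_ku+2\tau_na_k^Tu$, with $A_k$ symmetric and $|a_k|=\sigma_k$. Let $\lambda_k$ be the largest eigenvalue of $A_k$, and $\nu_k$ its multiplicity. If $\sigma_k>0$, then $A_k$ is nonnegative definite and $\lambda_k>0$.

With $Z$ standard normal in $\mathbb R^{2d}$, define

$$p_{n,k}=\mathbb P\{F_{n,k}(Z)>\Delta_kC_n\},\qquad \psi(p)=p\log(\mathrm e/p),\qquad\psi(0)=0.$$

The function $\psi$ is increasing, concave and subadditive on $[0,1]$. Only the series test needs the following assumption.

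**Assumption A6.** $\rho_n=\rho+O(n^{-\epsilon})$ for some $\epsilon>0$, and $C_n$ is eventually nondecreasing. If some $\sigma_k$ is positive, $\tau_n/C_n$ is eventually nonincreasing.

**Theorem 2.** *Let $\hat k_n$ minimize $IC_Q$ or $IC_{cd}$, and suppose that Assumptions A1–A5 hold.*

*(a) If $D_k(\rho)<0$ for some $k\in\mathcal U$, then a.s. $\hat k_n$ is inadequate for all large $n$. If instead*
$$D_k(\rho)>0\quad\text{for all }k\in\mathcal U, \tag{S}$$
*then a.s. $\hat k_n$ is adequate for all large $n$.*

*(b) Under (S), the criterion is weakly consistent if and only if*
$$\frac{C_n}{1+\sigma_k\tau_n}\to\infty\quad\text{for every }k\in\mathcal O\text{ with }\lambda_k>0 .$$

*(c) Under (S) and A6, the criterion is strongly consistent if and only if*
$$\sum_n\frac{\psi(p_{n,k})}n<\infty\quad\text{for every }k\in\mathcal O. \tag{5}$$
*If (5) fails, then a.s. $\hat k_n\ne q$ infinitely often.*

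The separation condition (S) holds automatically when $\rho=0$. The boundary case $\min_{k\in\mathcal U}D_k(\rho)=0$ is not treated.

The proof uses a version of the Kolmogorov–Erdős test (Erdős, 1942) for growing convex sets. The blocking argument is the classical one. We prove the lemma because we need it for sets whose shape changes with $n$. Let $\mathbb B$ be a standard Brownian motion in $\mathbb R^r$, let $U_n=\mathbb B(n)/\sqrt n$, and let $\gamma$ be the standard Gaussian measure.

**Lemma 1.** *Let $\Gamma_n$ be a nondecreasing sequence of closed, convex, symmetric neighborhoods of $0$, with $p_n=\gamma(\Gamma_n^c)>0$. Let $\eta_n=n^{-\alpha}$, where $0<\alpha\le1$.*

*(i) If $\sum\psi(p_n)/n<\infty$, then a.s. $U_n\in(1-\eta_n)\Gamma_n$ for all large $n$.*

*(ii) If $\sum\psi(p_n)/n=\infty$, and Borel sets $\Omega_n\subset\Gamma_n^c$ satisfy $\gamma(\Omega_n)\ge cp_n$ for some $c>0$, then a.s. $U_n\in(1+\eta_n)\Omega_n$ infinitely often.*

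**Proof.** For a Borel set $A$ and $0<x\le1/8$, a change of variables and Hölder's inequality give

$$\gamma((1-x)A)\le\int_A\mathrm e^{x|u|^2}d\gamma(u)\le2^r\gamma(A)^{1-4x}. \tag{6}$$

Put $w(n)=\log(\mathrm e/p_n)$, which is nondecreasing and at least 1. From a large starting value, define $n_{j+1}=\lceil n_j(1+1/w_j)\rceil$, where $w_j=w(n_j)$. Write $\bar p_j=p_{n_j}$. Note that $\log(n_{j+1}/n_j)\ge1/(2w_j)$ and $\bar p_j^{-1/w_j}\le\mathrm e$.

*Part (i).* First intersect $\Gamma_n$ with the ball $\{|u|^2\le8\log\log n\}$. For large $n$, the complement of this ball has measure between $(\log n)^{-5}$ and $(\log n)^{-3}$. The series still converges, so we may assume $w(n)\le6\log\log n$. Convergence also forces $w(n)\to\infty$. Hence, for large $j$, $n_{j+1}/n_j\le1+2/w_j$ and $\eta_{n_j}\le1/w_j$.

If $U_n\notin(1-\eta_n)\Gamma_n$ for some $n\in[n_j,n_{j+1})$, then $\mathbb B(n)\notin\sqrt{n_j}(1-\eta_{n_j})\Gamma_{n_j}$. By Lévy's inequality for the gauge of $\Gamma_{n_j}$, followed by (6), this has probability at most

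$$2\gamma\big((1-2/w_j)\Gamma_{n_j}^c\big)\le2^{r+1}\mathrm e^8\bar p_j .$$

On the other hand,

$$\sum_{n_{j-1}\le n<n_j}\frac{\psi(p_n)}n\ge\frac{\bar p_jw_j}{2w_{j-1}}\ge\frac{\bar p_j}2 .$$

So $\sum\bar p_j<\infty$, and the Borel–Cantelli lemma applies.

*Part (ii).* The block $[n_j,n_{j+1})$ contributes at most $\bar p_jw_j(1/w_j+1/n_j)$ to the series. Let $\mathcal I=\{j:w_j\le n_j^\alpha\}$. The contribution is at most $2\bar p_j$ for $j\in\mathcal I$. For $j\notin\mathcal I$ it is at most $2n_j^\alpha\exp(1-n_j^\alpha)$, which is summable. Therefore $\sum_{j\in\mathcal I}\bar p_j=\infty$.

For $j\in\mathcal I$, let $\mathcal A_j=\{U_{n_j}\in(1+\eta_{n_j})\Omega_{n_j}\}$. Since $(1+\eta_n)\Omega_n\subset\Gamma_n^c$, we have $\mathbb P(\mathcal A_j)\le\bar p_j$. Applying (6) with $x=\eta_{n_j}/(1+\eta_{n_j})\le\min(1/w_j,1/8)$ gives

$$\mathbb P(\mathcal A_j)\ge(2^{-r}c\bar p_j)^{1+8x}\ge c'\bar p_j$$

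for a constant $c'>0$.

Let $i<j$ in $\mathcal I$. The vectors $U_{n_i}$ and $U_{n_j}$ are standard Gaussian with cross-covariance $\kappa I$, where $\kappa=(n_i/n_j)^{1/2}$. Nelson's (1973) inequality states that $\mathbb E\,f(U_{n_i})g(U_{n_j})\le\|f\|_{1+\kappa}\|g\|_{1+\kappa}$, with norms taken under $\gamma$. As $\bar p_j\le\bar p_i$, it gives

$$\mathbb P(\mathcal A_i\cap\mathcal A_j)\le(\bar p_i\bar p_j)^{1/(1+\kappa)}\le\bar p_i\bar p_j^{\,\beta}\le\bar p_i\,\mathrm e^{1-\beta w_j},\qquad\beta=\frac{1-\kappa}{1+\kappa}.$$

If $\kappa w_j\le1$, then $\beta w_j\ge w_j-2$, and the bound is at most $\mathrm e^2\bar p_i\bar p_j$.

If $\kappa w_j>1$, then $(j-i)/(4w_j)\le\log(1/\kappa)\le w_j$, so $w_j\ge\sqrt{j-i}/2$. Since $\beta\ge\frac14\min\{1,\log(1/\kappa)\}$, we get $\beta w_j\ge\sqrt{j-i}/16$.

In either case,

$$\mathbb P(\mathcal A_i\cap\mathcal A_j)\le\mathrm e^2\bar p_i\bar p_j+\bar p_i\,\mathrm e^{1-\sqrt{j-i}/16}.$$

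Hence $\sum_{i,j\le m}\mathbb P(\mathcal A_i\cap\mathcal A_j)=O\big(\{\sum_{j\le m}\mathbb P(\mathcal A_j)\}^2\big)$, with sums over $\mathcal I$. By the lemma of Kochen and Stone (1964), this bound and $\sum\mathbb P(\mathcal A_j)=\infty$ imply that infinitely many $\mathcal A_j$ occur with positive probability. The Hewitt–Savage law makes that probability one. □

**Proof of Theorem 2.** By Theorem 1, $\{IC(k)-IC(q)\}/(2n)$ tends a.s. to $D_k(\rho)$ for $k\in\mathcal U$ and to 0 for adequate $k$. This proves (a).

Under (S), it remains to study $X_{n,k}=IC(q)-IC(k)$ for $k\in\mathcal O$. We use the strong invariance principle for i.i.d. vectors with a moment of order $2+\delta$ (Einmahl, 1987). On an enlarged probability space, it provides a Brownian motion in $\mathbb R^{2d}$ such that $(\xi_n,\zeta_n)=\Sigma^{1/2}U_n+O(n^{-\epsilon'})$ a.s., for some $\epsilon'\in(0,1/3)$. Together with Theorem 1 and (4), this gives

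$$X_{n,k}=F_{n,k}(U_n)-\Delta_kC_n+O\big((n^{-\epsilon'}+|\rho_n-\rho|)(1+|U_n|^2)(1+\sigma_k\tau_n+C_n)\big)\quad\text{a.s.} \tag{7}$$

*Part (b).* The remainder in (7) is $o_P(1+\sigma_k\tau_n+C_n)$, and $U_n$ is standard normal. If $\lambda_k\le0$, then $\sigma_k=0$ and $F_{n,k}\le0$. Since $\liminf C_n>0$, it follows that $\mathbb P(X_{n,k}<0)\to1$. The same conclusion holds if $C_n/(1+\sigma_k\tau_n)\to\infty$, because $F_{n,k}(U_n)=O_P(1+\sigma_k\tau_n)$.

Conversely, let $\lambda_k>0$ and suppose this ratio is bounded along a subsequence. We may assume that $\tau_n$ converges in $[0,\infty]$ along it. Then $F_{n,k}(U_n)/(1+\sigma_k\tau_n)$ converges in law to a variable that is unbounded above. So $\mathbb P(X_{n,k}>0)$ does not tend to 0.

*Part (c).* Put $g_n=\Delta_kC_n$. Under A6, $1+\sigma_k\tau_n=O(g_n)$. Also $|U_n|^2=O(\log\log n)$ a.s. Thus, for $\eta_n=n^{-\alpha}$ with $\alpha$ small,

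$$X_{n,k}=F_{n,k}(U_n)-g_n+o(\eta_ng_n)\quad\text{a.s.} \tag{8}$$

If $\lambda_k\le0$, then $p_{n,k}=0$ and $X_{n,k}<0$ eventually. Otherwise let $\Omega_n=\{F_{n,k}>g_n\}$. We define a convex function $\bar F_n\ge F_{n,k}$ and put $\Gamma_n=\{\bar F_n\le g_n\}$.

*First case: $\sigma_k>0$.* Take $\bar F_n(u)=u^TA_ku+2\tau_n|a_k^Tu|$. By A6, $\Gamma_n$ is eventually nondecreasing. Also $\Gamma_n^c=\Omega_n\cup(-\Omega_n)$, so $\gamma(\Gamma_n^c)\le2\gamma(\Omega_n)$.

*Second case: $\sigma_k=0<\lambda_k$.* Take $\bar F_n(u)=u^TA_k^+u$, where $A_k^+$ is the positive part of $A_k$. Again $\Gamma_n$ is eventually nondecreasing. We claim that, with $x_n=g_n/\lambda_k$,

$$\gamma(\Omega_n)\asymp\gamma(\Gamma_n^c)\asymp x_n^{\nu_k/2-1}\mathrm e^{-x_n/2}. \tag{9}$$

Indeed, after division by $\lambda_k$, each of the two forms has the law of $\chi^2_{\nu_k}+T$. Here $T$ is an independent Gaussian quadratic form with all coefficients below 1. We have $\mathbb P(\chi^2_\nu>x)\asymp(1+x)^{\nu/2-1}\mathrm e^{-x/2}$, and hence, for $x,y\ge0$,

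$$\mathbb P(\chi^2_\nu>x-y)\le C(1+y)\mathrm e^{y/2}\,\mathbb P(\chi^2_\nu>x).$$

Conditioning on $T$ gives the upper bounds in (9), since $\mathbb E(1+T^+)\mathrm e^{T^+/2}<\infty$. The lower bounds follow from $\mathbb P(T>-1)>0$.

In both cases $\gamma(\Gamma_n^c)\asymp p_{n,k}$, so the series of Lemma 1 converges exactly when the series in (5) does.

If it converges, then eventually $U_n\in(1-\eta_n)\Gamma_n$. Convexity of $\bar F_n$ and $\bar F_n(0)=0$ give $F_{n,k}(U_n)\le(1-\eta_n)g_n$. By (8), $X_{n,k}<0$ eventually.

If it diverges, then $U_n\in(1+\eta_n)\Omega_n$ infinitely often. At those times $F_{n,k}(U_n)>(1+\eta_n)g_n$, by convexity in the first case and by homogeneity in the second. By (8), $X_{n,k}>0$ infinitely often. □

In A6 and in $F_{n,k}$, one may replace $\tau_n$ by any nonnegative sequence within $O((1+\tau_n)n^{-\epsilon})$ of it, since the change is absorbed in (8). In particular, rounding $m_n$ to an integer is harmless.

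**Corollary 1.** *Under the assumptions of Theorem 2(c), the $k$th series in (5) may be replaced as follows.*

*(i) If $\sigma_k>0$ and $\tau_n\ge n^\beta$ eventually for some $\beta>0$, by*
$$\sum_n n^{-1}x_n\mathrm e^{-x_n^2/2},\qquad x_n=\frac{\Delta_kC_n}{2\sigma_k\tau_n}.$$

*(ii) If $\sigma_k=0<\lambda_k$, by*
$$\sum_n n^{-1}x_n^{\nu_k/2}\mathrm e^{-x_n/2},\qquad x_n=\frac{\Delta_kC_n}{\lambda_k}.$$

*In particular, if $\rho>0$ and some $\sigma_k>0$, then $C_n=c\sqrt{n\log\log n}$ is strongly consistent if and only if*
$$c>2\sqrt2\,\rho\max_{k\in\mathcal O}\sigma_k/\Delta_k .$$

**Proof.** In (i), $U_n^TA_kU_n=O(\log\log n)$ is absorbed in the remainder of (8) when $\alpha<\beta$. The first case of the proof then applies with $A_k=0$, and $\psi(\mathbb P\{N(0,1)>x_n\})\asymp x_n\mathrm e^{-x_n^2/2}$. Part (ii) follows from (9). For the last claim, replace $\tau_n$ by $\rho\sqrt n$ and use (i) and (ii). □

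The next result locates the range in which condition (1) is valid. It does not use A6.

**Corollary 2.** *Suppose that Assumptions A1–A5 and (S) hold.*

*(i) If $C_n/(\log\log n+\sigma_k\tau_n\sqrt{\log\log n})\to\infty$ for all $k\in\mathcal O$, the criterion is strongly consistent. So (1) suffices if all $\sigma_k$ vanish, or in Design W if $m_n=O(\sqrt{n\log\log n})$.*

*(ii) If some $\sigma_k>0$ and $\tau_n/\sqrt{\log\log n}\to\infty$, then some penalty satisfying (1) is not strongly consistent.*

*(iii) If some $\sigma_k>0$ and $C_n=o(\tau_n)$, then $\limsup\mathbb P(\hat k_n=q)\le1/2$. When $\rho>0$, this applies to $BIC_Q$ and $BIC_{cd}$.*

**Proof.** Part (i) follows from Theorem 1(b,c), (4) and the LIL. For (ii), take $C_n=\tau_n^{1/2}(\log\log n)^{3/4}$. It satisfies (1), and Theorem 1(b) and the LIL give

$$\limsup_n\frac{X_{n,k}}{\tau_n\sqrt{\log\log n}}=2\sqrt2\,\sigma_k>0\quad\text{a.s.}$$

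In (iii), (7) shows that $X_{n,k}/(2\sigma_k\tau_n)$ is asymptotically standard normal. □

When $\rho>0$, one might hope to rescue the criteria by always using a penalty above $\sqrt{n\log\log n}$. This fails, because $\sigma_k>0$ at one law forces (S) to fail at nearby laws. In the next statement, a subscript $t$ indicates a quantity computed under the law $G_t$. For a smooth, correctly specified model, $G_t$ can be the model law at $\theta_0+tu$.

**Proposition 1.** *Suppose that A1–A5 hold under a law $G_0$, with $\rho>0$ and $\sigma_k>0$ for some $k\in\mathcal O$. Put $u=-P_kb$. For small $t>0$, let $G_t$ be laws satisfying A1–A4 with quasi true parameter $\theta_0+tu$. Assume that $\theta_{q,t}\to\theta_0$ as $t\to0$, and that $\nabla^2e_t(\theta)$ and $\nabla\bar h_t(\theta)$ are jointly continuous near $(t,\theta)=(0,\theta_0)$. Then, for all small $t>0$ and every penalty allowed by A5, a.s. under $G_t$ both criteria select an inadequate model for all large $n$.*

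**Proof.** Since $W_q^-WP_k=0$, the vector $Wu$ is orthogonal to $E_q$. As $u\ne0$, we have $u\notin E_q$, so model $q$ is inadequate under $G_t$.

Put $\delta_t=\theta_{q,t}-\theta_0\in E_q$. The first-order conditions give $\delta_t^T(W+o(1))(\delta_t-tu)=0$, whence $\delta_t=o(t)$. Therefore

$$e_t(\theta_0+tu)-e_t(\theta_{q,t})=O(t^2),\qquad \bar h_t(\theta_0+tu)-\bar h_t(\theta_{q,t})=-t\,b^TP_kb+o(t).$$

Since $b^TP_kb>0$, we get $D_{q,t}(\rho)<0$ for small $t$. Apply Theorem 2(a). □

### 3.3 A corrected criterion

Define

$$R_k^+=Q_n(\hat\theta_K;\hat\theta_K)-Q_n(\hat\theta_k;\hat\theta_K),\qquad R_k^-=Q_n(\hat\theta_K;\hat\theta_k)-Q_n(\hat\theta_k;\hat\theta_k),$$

$$IC_S(k)=\max\{R_k^++R_k^-,\ (R_k^+)^2/n\}+C_nd_k .$$

This requires four values of $Q_n$ per model, and neither the observed likelihood nor the entropy.

The quantity $R_k^+$ corresponds to the common E step of Garcia et al. (2010). Averaging $R_k^+$ and $R_k^-$ is the trapezoidal rule of path sampling (see Gelman and Meng, 1998). That rule is only locally accurate, and the second entry of the maximum serves to exclude inadequate models.

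For $k\in\mathcal O$, let $\lambda_k^\circ$ be the largest eigenvalue of $V^{1/2}P_kV^{1/2}$, and $\nu_k^\circ$ its multiplicity.

**Theorem 3.** *Suppose that Assumptions A1–A4 hold and that $\rho_n=O(n^\beta)$ for some $0\le\beta<1/2$. Let $C_n$ be deterministic, with $\liminf C_n>0$ and $C_n/n\to0$. Then a.s. $IC_S$ selects an adequate model for all large $n$. If $\mathcal O$ is not empty, the following also hold.*

*(a) $IC_S$ is weakly consistent if and only if $C_n\to\infty$.*

*(b) For nondecreasing $C_n$, it is strongly consistent if and only if, for every $k\in\mathcal O$,*
$$\sum_n\frac1n\,C_n^{\nu_k^\circ/2}\exp\Big\{-\frac{(d_k-d_q)C_n}{2\lambda_k^\circ}\Big\}<\infty. \tag{10}$$

*(c) Without monotonicity, it is strongly consistent whenever*
$$\liminf_n\frac{C_n}{\log\log n}>2\max_{k\in\mathcal O}\frac{\lambda_k^\circ}{d_k-d_q},$$
*and in particular under (1).*

**Proof.** Put $\Lambda_k=L_n(\hat\theta_K)-L_n(\hat\theta_k)\ge0$ and

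$$\mathrm{KL}_n(\theta',\theta)=\rho_n\sum_{i\le n}\{H(\theta';\theta',Y_i)-H(\theta;\theta',Y_i)\}\ge0.$$

By (2),

$$R_k^+=\Lambda_k+\mathrm{KL}_n(\hat\theta_K,\hat\theta_k),\qquad R_k^-=\Lambda_k-\mathrm{KL}_n(\hat\theta_k,\hat\theta_K).$$

*First case: $k$ is adequate.* The gradient of $H(\cdot\,;\theta',y)$ vanishes at $\theta'$, and $J(\cdot,y)$ is Lipschitz with constant $O(M(y))$. So, for $\theta,\theta'$ within $O(\epsilon_n)$ of $\theta_0$,

$$\mathrm{KL}_n(\theta',\theta)=\frac{\rho_n}2(\theta-\theta')^T\sum_{i\le n}J(\theta_0,Y_i)\,(\theta-\theta')+O(\rho_nn\epsilon_n^3). \tag{11}$$

The main term is symmetric in $\theta$ and $\theta'$. By Theorem 1(a), it follows that

$$R_k^++R_k^-=2\Lambda_k+O(\rho_nn\epsilon_n^3),\qquad R_k^+=O\big((1+\rho_n)\log\log n\big).$$

Since $\Lambda_k\ge0$, for any $0<\alpha<1/2-\beta$ we obtain

$$IC_S(k)=2\Lambda_k+C_nd_k+O(n^{-\alpha})\quad\text{a.s.} \tag{12}$$

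*Second case: $k$ is inadequate.* Then $\Lambda_k/n\to e(\theta_0)-e(\theta_k)>0$ a.s. Hence $IC_S(k)\ge\Lambda_k^2/n$ grows at least linearly, while $IC_S(q)=o(n)$. This proves the first claim.

For $k\in\mathcal O$, (12) and Theorem 1(a) give

$$IC_S(q)-IC_S(k)=\xi_n^TP_k\xi_n-(d_k-d_q)C_n+O(n^{-\min(\alpha,1/3)}).$$

This yields (7) with $\rho_n=0$ and no linear term. Parts (a) and (b) therefore follow from the proofs of Theorem 2(b,c) and Corollary 1(ii). For (c), compare $C_n$ with a smaller penalty $c\log\log n$ that satisfies (10). □

By (12), the test (10) is also the exact test for the observed-likelihood criterion. So $IC_S$ loses nothing in this respect by avoiding the likelihood.

Suppose that $V=W$, as under correct specification, and that some model in $\mathcal O$ has $d_q+1$ parameters. Then (10) reduces to $\sum n^{-1}C_n^{1/2}\mathrm e^{-C_n/2}<\infty$. For example, $C_n=2\log\log n+c\log\log\log n$ is strongly consistent exactly when $c>3$.

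A common E step alone does not reach this boundary. Take only the models $q$ and $K$, with $d_K=d_q+1$, $V=W$ and $\rho_n\to\rho$. Then (11) and Theorem 1(a) give

$$2R_q^+=\{1+\rho_n\operatorname{tr}(JP_K)\}\,\xi_n^TP_K\xi_n+o(1).$$

By the LIL, the criterion $2R_k^++C_nd_k$ has critical penalty $2\{1+\rho\operatorname{tr}(JP_K)\}\log\log n$, against $2\log\log n$ for $IC_S$.

## 4. Examples

In both examples, $\Theta$ is a compact rectangle containing the relevant parameters in its interior. Assumptions A1–A4 then hold.

### 4.1 A normal sample with lost units

In Design W with $m_n=\lfloor\rho n\rfloor$ and $\rho>0$, compare model 1, $N(\mu,1)$, with model 2, $N(\mu,\mathrm e^\eta)$. The assumptions of El Matouat et al. (2016) are satisfied. Here $h=-\frac12(1+\log2\pi+\eta)$. If $s_n^2$ is the empirical variance, then for large $n$,

$$2(\hat Q_2-\hat Q_1)=n(s_n^2-1-\log s_n^2)-m_n\log s_n^2 .$$

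Let the data be $N(0,1)$, so that $q=1$. Then $V=W=J=\operatorname{diag}(1,\frac12)$, $b=(0,-\frac12)^T$ and $\sigma_2^2=\frac12$. Both $BIC_Q$ and $BIC_{cd}$ choose the wrong model with probability tending to $1/2$, however small $\rho$ is. The penalty $c\sqrt{n\log\log n}$ is strongly consistent exactly when $c>2\rho$ for $IC_Q$, and exactly when $c>2\rho/(1+\rho)$ for $IC_{cd}$.

Now let the data be $N(0,\omega)$ with $1<\omega\le1+\rho$, so that $q=2$. Then

$$2D_1(\rho)=\omega-1-(1+\rho)\log\omega<0.$$

For every penalty satisfying (1), both criteria a.s. select the false model 1 for all large $n$.

### 4.2 Linear regression with a missing covariate

In Design P, let

$$y=\beta_1x+\beta_2z+\varepsilon,\qquad x=\alpha z+\varepsilon',$$

where $z,\varepsilon,\varepsilon'$ are independent standard normal variables and $\alpha$ is known. The covariate $x$ is missing, independently of the data, with probability $\pi\in(0,1)$. Compare model 1, defined by $\beta_2=0$, with the full model 2, and suppose that model 1 is true.

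Use the coordinates $(\beta_1,\ \beta_2+\alpha\beta_1)$. Then $E_1$ is spanned by $(1,\alpha)^T$, and $V=W=\operatorname{diag}(w_1,w_2)$ with

$$w_1=1-\pi+\frac{2\pi\beta_1^2}{(1+\beta_1^2)^2},\qquad w_2=1-\pi+\frac{\pi}{1+\beta_1^2}.$$

Given $(y,z)$, the variance of $x$ is $1/(1+\beta_1^2)$. Hence $b=(\pi\beta_1/(1+\beta_1^2),\,0)^T$, and

$$\sigma_2^2=\frac{\pi^2\beta_1^2}{(1+\beta_1^2)^2}\Big(\frac1{w_1}-\frac1{w_1+\alpha^2w_2}\Big).$$

Whenever $\alpha\beta_1\ne0$, $BIC_Q$ and $BIC_{cd}$ therefore retain the irrelevant covariate $z$ with probability tending to $1/2$. By Theorem 3, $IC_S$ with $C_n=\log n$ is strongly consistent.

The regression experiment of El Matouat et al. (2016) could not reveal this effect. There the superfluous regressors are $z$ and $xz$, with $z$ symmetric and independent of everything else. The substitution $z\mapsto-z$ shows that $e$ and $\bar h$ are unchanged when the superfluous coefficients all change sign. So $W$ is block diagonal, $b$ has no component along those coefficients, and every $\sigma_k$ vanishes.

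## 5. Conclusion

For smooth models and i.i.d. records, the entropy term in $Q$ affects selection in two ways. It shifts the comparison with inadequate models by an amount of order $n$, which condition (S) controls. It also adds fluctuations of order $\sigma_k\tau_n$ to the comparison with overfitted models.

Theorem 2 turns these effects into necessary and sufficient conditions, outside the boundary case and, for strong consistency, under Assumption A6. The criterion $IC_S$ removes both effects using only values of $Q$. Dependent data, such as autoregressions with gaps, and Monte Carlo error in the E step are not covered here.
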